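\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}

\title{Gradient Descent for the Kalman Gain\\ Can Take Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By duality with the Linear Quadratic Regulator (LQR), Gradient Descent (GD) on the output prediction error converges to the Kalman gain of any observable system. This paper shows that the polynomial efficiency known for LQR does not carry over. We construct stable, observable, single-output systems of order $n$ whose matrices, noise covariances, inverse noise covariances and initial error covariance have polynomial norms. Start exact GD anywhere in the unit ball, with any stepsizes that give sufficient decrease along each step. The stepsizes must then sum to more than $n^n$ before an inverse-polynomial accuracy is reached. Meanwhile, the state estimation error grows at least in proportion to this sum. The systems have exponentially weakly observable directions, but this does not make them hard to learn. With Gaussian data, a continuation of stochastic GD reaches near-optimal prediction error with polynomially many steps and samples on every polynomially conditioned problem, observable or not.
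\end{abstract}

\section{Introduction}
Duality turns theorems on optimal control into theorems on optimal estimation. Talebi, Taghvaei and Mesbahi \cite{source} used it to learn the steady-state Kalman gain of a system with known dynamics and unknown noise covariances. Since the state is never recorded, they replace the state error by the output prediction error and minimize this surrogate over the gain. The dual problem is an LQR with a singular initial covariance. They show that observability suffices for GD to converge linearly, with constants obtained by compactness. This paper asks whether the method is efficient, and what happens to the state error while it runs.

Filtering with unknown covariances is a classical subject \cite{mehra,odelson}, and its treatment by policy optimization has grown since \cite{source}. Stochastic Gradient Descent (SGD) is analyzed in \cite{followup}, a finite-horizon version in \cite{lini}, and the predictor-corrector form in \cite{belabbas}. Consistency of local minimizers of the empirical cost is proved in \cite{simpson}. The steady-state rates in \cite{source,followup,belabbas} involve the worst observability Gramian over a sublevel set. They leave open whether a polynomial bound holds in terms of the problem data and the accuracy.

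On the control side, such a bound holds for LQR with a well-conditioned initial covariance \cite{fazel}. With a singular one, gradient dominance can fail \cite{watanabe} and the gradient flow can reach the stability boundary \cite{liu}. Neither occurs on sublevel sets of the observable filtering problem. The lower bounds in \cite{ziemann} concern the statistical cost of estimating gradients. Exponential lower bounds with exact gradients are known for specially designed nonconvex functions \cite{du} and for softmax policies in Markov decision processes \cite{softmax}. We share with these two works the idea of a chain of delays. We know of no such bound for the Kalman gain, where the cost has a single stationary point.

Our main result (Theorem~\ref{thm:lower}) is an exponential lower bound on polynomially conditioned systems with one output. It covers GD and gradient-related methods that decrease the cost sufficiently along each step. Such a method stays an inverse-polynomial amount above the optimal cost until its stepsizes sum to $n^n$. Over this period it makes the state error, which is the quantity one wants to minimize, exponentially larger than it was initially. We then show that the failure belongs to the algorithm. Given a stabilizing gain and Gaussian data, SGD on a gradually changing cost attains near-optimal prediction with polynomial resources, and keeps the error covariance polynomially bounded (Theorem~\ref{thm:upper}).

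\S\ref{sec:problem} sets up the problem. The hard systems are built in \S\ref{sec:systems} and analyzed in \S\ref{sec:theory}. The continuation algorithm is in \S\ref{sec:algorithm}, and \S\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Background and Problem Formulation}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+\xi(t),\quad y(t)=Hx(t)+\omega(t),
\end{equation}
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. The noises are independent, white and zero-mean, with unknown covariances $Q,R\succ0$. The initial state is independent of them, with known mean and with covariance $P_0$. A gain $L$ defines the filter
\[
\hat x(t+1)=A\hat x(t)+Le(t),\quad e(t)=y(t)-H\hat x(t),
\]
started at that mean. It is stabilizing if $A_L:=A-LH$ is Schur stable.

\subsubsection{The two objectives}
For a stabilizing gain, the steady-state error covariance and the observability Gramian solve
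\begin{align*}
X_{(L)}&=A_LX_{(L)}A_L^\intercal+Q+LRL^\intercal,\\
Y_{(L)}&=A_L^\intercal Y_{(L)}A_L+H^\intercal H.
\end{align*}
The state error is $\tr X_{(L)}$. Its surrogate, the prediction error, is
\[
J(L)=\tr[HX_{(L)}H^\intercal+R],
\]
and has gradient
\begin{equation}\label{eq:grad}
\nabla J(L)=2Y_{(L)}(LR-A_LX_{(L)}H^\intercal).
\end{equation}
The Kalman gain $L^*$ minimizes both objectives.

\begin{definition}
For $\chi\ge2$, a problem $(A,H,Q,R,L_0)$ is \emph{$\chi$-conditioned} if $L_0$ is stabilizing, $m\le\chi$, and the operator norms of $A$, $H$, $Q$, $Q^{-1}$, $R$, $R^{-1}$ and $X_{(L_0)}$ are at most $\chi$.
\end{definition}

\begin{remark}\label{rem:dual}
These are the duals of the parameters in \cite{fazel}. If states were recorded, one could run GD on $\tr X_{(L)}$, which is an LQR cost with identity initial covariance. By \cite{fazel}, accuracy $\epsilon$ would then take $\mathrm{poly}(n,\chi,\log(1/\epsilon))$ iterations. Note also that $\|L_0\|,\|L^*\|\le\chi$, because $LRL^\intercal\preccurlyeq X_{(L)}$ and $X_{(L^*)}\preccurlyeq X_{(L_0)}$.
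\end{remark}

\subsubsection{Descent methods}
The lower bound applies to the following class.

\begin{definition}\label{def:adm}
A sequence $L_{k+1}=L_k+\eta_kD_k$ with $\eta_k>0$ is \emph{$\kappa$-admissible} if $\|D_k\|_F\le\kappa\|\nabla J(L_k)\|_F$ and, for all $s\in[0,\eta_k]$, the gain $L_k+sD_k$ is stabilizing with
\[
J(L_k+sD_k)\le J(L_k)-\tfrac{s}{\kappa}\|\nabla J(L_k)\|_F^2 .
\]
The \emph{elapsed time} at iterate $k$ is $t_k=\eta_0+\dots+\eta_{k-1}$.
\end{definition}

GD with the stepsizes of \cite[Theorem 1]{source} is $2$-admissible, as the proof of that theorem shows. For suitably small steps, the definition also allows gradient estimates with relative error at most $1/2$, and varying preconditioners with bounded norms and inverse norms.

Throughout, $\int$ is the average over the unit circle $|z|=1$, and $\ii$ is the imaginary unit.

\section{A Family of Hard Systems}\label{sec:systems}
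The systems consist of a delay line and a bank of lightly damped oscillators. Their order is $n=4p$, where $p$ is a sufficiently large integer.

\subsubsection{Parameters}
Set
\[
f=p^{-C_0},\quad \nu=f^3,\quad \gamma=f^7,\quad \Lambda=f^{-20}.
\]
The letter $P$ denotes a power of $p$ with an absolute exponent, which may change between occurrences and does not depend on $C_0$. The constant $C_0$ is chosen last, large relative to these finitely many exponents. The symbol $O(\cdot)$ hides absolute constants.

Let $\theta=\pi/(2p+1)$. For $1-p\le i\le p$ and $1\le l\le p$, define
\begin{align*}
a_i&=\sin((p+i)\theta), & \sigma_l&=\textstyle\sum_{i\le l}a_i^2,\\
z_{\pm l}&=e^{\pm\ii(\theta+lp^{-10})}, & c_l&=f\,(1+(p-l)p^{-7}).
\end{align*}
Using $\sin^2x-\sin^2y=\sin(x+y)\sin(x-y)$, one finds
\begin{equation}\label{eq:sines}
\tfrac p2\le\sigma_l\le2p,\quad a_l^2\ge\tfrac1{3p^2},\quad a_l^2-a_{l+1}^2\ge\tfrac1{3p^2},
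\end{equation}
the last for $l<p$. For $1\le j\le p$, let $v^j$ be the vector with entries $(1+2p^{-6})fa_i/\sigma_j$ for $i\le j$, and zero otherwise. Then, for every $l$,
\begin{equation}\label{eq:target}
\begin{gathered}
\langle a,v^j\rangle\ge c_l+fp^{-6},\qquad v^j_j\ge f/(4p^2),\\
|v^j|^2\le(1+5p^{-6})f^2/\sigma_j .
\end{gathered}
\end{equation}

\subsubsection{State space}
Let $\cX$ be the $4p$-dimensional real space of functions
\begin{equation}\label{eq:state}
x(z)=\sum_{i=1-p}^{p}u_iz^{p+i}+\sum_{1\le|l|\le p}\frac{\beta_l}{z_l/z-1+\gamma},
\end{equation}
with $u_i\in\mathbb R$ and $\beta_{-l}=\overline{\beta_l}\in\mathbb C$. We write $u(z)$ for the first sum and $|u|$ for the Euclidean norm of its coefficients. The \emph{coordinates} of $x$ are the $u_i$ and
\begin{equation}\label{eq:offset}
b_l=\beta_l-\nu(\ii-c_l)u_l,\qquad 1\le l\le p.
\end{equation}
Give $u_i$ the \emph{weight} $\Lambda^{\max(i,1)}$ and $b_l$ the weight $\Lambda^{l+2}$, and put
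\[
\|x\|^2=\textstyle\sum_i\Lambda^{2\max(i,1)}u_i^2+\sum_{l=1}^p\Lambda^{2l+4}|b_l|^2 .
\]
The weighted coordinates identify $\cX$ with Euclidean $\mathbb R^n$. Since $m=1$, gains are also elements of $\cX$.

\subsubsection{Dynamics and noise}
Define $(A_\circ x)(z)=x(z)/z-x'(0)$ and $Hx=x'(0)$. Let $L^\sharp\in\cX$ have coordinates $u=v^1$ and $b=0$. The system is
\begin{equation}\label{eq:instance}
A=A_\circ-L^\sharp H,\quad R=f^8,\quad Q=f^8(I+\varphi\varphi^\intercal),
\end{equation}
with $\varphi$ as in the next lemma.

\begin{lemma}\label{lem:cost}
There is $\varphi\in\cX$ with $\|\varphi\|\le\Lambda^4$ such that $|1+L^\sharp(z)|^2+|\varphi(z)|^2=f^{-8}$ on the unit circle. The pair $(A,H)$ is observable. A gain $L$ is stabilizing if and only if
\[
G(z):=1+L^\sharp(z)+L(z)
\]
has no zero in $|z|\le1$. In that case $J(L)=\int\Phi\,|G|^{-2}$, where $\Phi$ does not depend on $L$ and $1\le\Phi\le1+f^{20}$.
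\end{lemma}

Taking $G=1$ shows that $J(L^*)\le1+f^{20}$. From now on, $u$, $\beta$ and $b$ refer to the \emph{total gain} $L^\sharp+L$. We also write $V=J-1$, which is nonnegative because $G(0)=1$.

\section{Theoretical Analysis}\label{sec:theory}
\subsubsection{The cost near the optimum}
Let $\cB\subset\cX$ be the set where all $|u_i|\le f$ and all $|\beta_l|\le f^{3/2}$. The prefix $\delta$ denotes a directional derivative. We write $O_*(\epsilon)$ for a function whose value, and whose derivative along any direction in $3\cB$, are at most $P\epsilon$ in modulus.

\begin{lemma}\label{lem:modal}
On $\cB$ there are smooth functions
\[
h_l=1-u(z_l)+O_*(f^{3/2}),\qquad w_l=1+O_*(f),
\]
such that $L$ is stabilizing if and only if
\[
q_l:=1-|1-\gamma-\beta_lh_l|^2>0,\qquad 1\le l\le p .
\]
For such $L$, put $W_l=2|\beta_lw_l|^2/q_l$. If $V\le1$ or $\sum_lW_l\le1$, then $|1/G|\le P/\gamma$ on $|z|\le1$, and
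\begin{equation}\label{eq:energy}
V=|u|^2+\textstyle\sum_{l=1}^pW_l+O_*(f^{5/2}).
\end{equation}
\end{lemma}

When $b_l$ is small, the $l$th stability condition is nearly a half-space.

\begin{lemma}\label{lem:wall}
At points of $\cB$ with $|u|\le4f/\sqrt p$ and $|b_l|\le\Lambda^{-1/2}$,
\[
q_l=\gamma_l+2\nu u_ld_l,
\]
where $\gamma\le\gamma_l\le3\gamma$ and $d_l=\langle a,u\rangle-c_l+O(fp^{-8})$. Along a direction in $3\cB$ with $\delta b_l=0$ and $|\delta u|\le4f/\sqrt p$,
\[
\delta\gamma_l=O(Pf^{10}),\qquad \delta d_l=\langle a,\delta u\rangle+O(fp^{-8}).
\]
\end{lemma}

\begin{remark}
These lemmas describe the mechanism. The cost pulls $u$ toward zero. While $u_l>0$, oscillator $l$ imposes the wall $\langle a,u\rangle\gtrsim c_l$. The least-norm point on this wall has $u_l>0$, so descent keeps the wall in place. Moving $b_l$ would remove it, but $u_{l+1}$ has a smaller weight and moves first. Raising $u_{l+1}$ lowers the cost slightly, and by \eqref{eq:offset} it erects wall $l+1$. Each wall is thus replaced by a longer-lived one before it can be removed.
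\end{remark}

\subsubsection{Trapping property}
Put $\alpha_j=(1+p^{-5})f^2/\sigma_j$. For $1\le j<p$, call a stabilizing gain \emph{$j$-trapped} if its total gain lies in $\cB$,
\[
V\le\alpha_j,\qquad u_j\ge fp^{-4},
\]
and every coordinate of weight above $\Lambda^{j+1}$ has modulus at most $\Lambda^{-1/2}$. These coordinates are the $u_i$ with $i>j+1$ and the $b_l$ with $l\ge j$.

\begin{proposition}\label{prop:init}
Every $L_0$ with $\|L_0\|\le1$ is $1$-trapped, and $(A,H,Q,R,L_0)$ is $\Lambda^{O(1)}$-conditioned.
\end{proposition}

\begin{proposition}\label{prop:trap}
If $L$ is $j$-trapped, then its total gain is interior to $\cB$, and
\[
|u|\le2f/\sqrt p,\quad d_j\ge-f^2,\quad u_j\ge2fp^{-4},\quad V\ge\tfrac{f^2}{3p}.
\]
If also $V\le\alpha_{j+1}$, then $u_{j+1}\ge fp^{-4}$.
\end{proposition}

\subsubsection{Progress property}
A descent method cannot stay idle in a trap, because the gradient drives it into the next one.

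\begin{proposition}\label{prop:progress}
If $L$ is $j$-trapped, then
\[
V(L)\le|v^{j+1}|^2+Pf^{5/2}+\Lambda^{j+1}\|\nabla J(L)\| .
\]
\end{proposition}

\subsection{Gradient Descent}
Combining the three propositions gives the main result.

\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is $c>0$ with the following property. For every sufficiently large $n$ divisible by $4$, there is an observable system \eqref{eq:sys} of order $n$, with $m=1$ and $A$ Schur stable, such that for every $L_0$ with $\|L_0\|\le1$:
\begin{enumerate}
\item The problem $(A,H,Q,R,L_0)$ is $n^c$-conditioned.
\item Along any $n^r$-admissible sequence from $L_0$, every iterate with elapsed time $t_k\le n^n$ satisfies
\[
J(L_k)\ge(1+n^{-c})J(L^*),\qquad \tr X_{(L_k)}\ge n^{-c}\,t_k .
\]
\end{enumerate}
\end{theorem}

In particular, admissible GD with a fixed stepsize $\eta\le1$ needs more than $n^n$ iterations to reach relative accuracy below $n^{-c}$. On the way, its state error rises from at most $n^{c+1}$ to at least $n^{n-c}/2$, although $J$ decreases at every step. Random initialization in the unit ball does not help.

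\begin{remark}
The Gramians of these systems have exponentially small eigenvalues. This alone would cause neither effect. On a smooth convex cost, however ill-conditioned, GD with the usual stepsizes never increases $\|L_k-L^*\|_F$, and its excess cost is at most $\|L_0-L^*\|_F^2/(2t_k)$. Here the initial distance is polynomial by Remark~\ref{rem:dual}. The exponential behavior comes from nonconvexity, which pushes the iterates far into the weakly observable directions.
\end{remark}

\section{A Continuation Algorithm}\label{sec:algorithm}
We return to a general $\chi$-conditioned problem. For $s\in[0,1]$, define
\[
J_s(L)=sJ(L)+(1-s)\big(m+\tr[(L-L_0)^\intercal Y_{(L)}(L-L_0)]\big).
\]
The added term is computable from $A$, $H$ and $L_0$. It is the prediction error under the artificial noise $\xi=L_0\omega$ with $\omega$ of identity covariance, for which $L_0$ is optimal.

Starting from $L_0$, the algorithm takes $K$ steps
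\[
L\leftarrow L-\eta\,\widehat{\nabla J_s}(L)
\]
for each of $s=1/N,2/N,\dots,1$. As in \cite{source}, the unknown part $\nabla J$ is estimated by averaging $\nabla_L\|e(T)\|^2$ over $M$ fresh output trajectories of horizon $T$.

Continuation is an established tool in policy optimization \cite{perdomo}. Gramian-weighted norms appear in \cite{submanifold}, and a related penalty is used for singular covariances in \cite{bier}. What is needed here is a region of fast convergence whose size does not depend on observability. The next lemma provides one, using a positive-realness argument of the kind in \cite{hardt}. Let $L^s$ be the Kalman gain for $J_s$, with $L^0=L_0$, and put $\epsilon_s(L)=J_s(L)-J_s(L^s)$.

\begin{lemma}\label{lem:local}
There is $C=\chi^{O(1)}$ with the following property. Let $B\ge2$, and let $L$ be stabilizing with $\|L-L^s\|_F\le B$ and $\epsilon_s(L)\le1/(C\log B)$. Then:
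\begin{enumerate}
\item $\langle\nabla J_s(L),L-L^s\rangle\ge\epsilon_s(L)$.
\item All gains within distance $1/C$ of $L$ are stabilizing, and the first two derivatives of $J_s$ are bounded by $C$ there.
\item $J_0(L),J_1(L)\le C$, and $\|(I-zA_L)^{-1}\|\le CB$ for $|z|\le1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Consider a $\chi$-conditioned problem of any order, with Gaussian noise, Gaussian initial state and $\|P_0\|\le\chi$. Let $\epsilon,\delta\in(0,1)$. There are $N,K,M,T$ and $1/\eta$, depending only on $\chi,\epsilon,\delta$ and polynomial in $\chi,1/\epsilon,1/\delta$, such that the following holds with probability at least $1-\delta$. Every iterate is stabilizing with $\|X_{(L)}\|\le\chi^{O(1)}$, and the last iterate satisfies $J(L)-J(L^*)\le\epsilon$.
\end{theorem}

\begin{remark}
No observability is assumed, and the theorem applies to the systems of Theorem~\ref{thm:lower} with Gaussian data. It bounds the state error but does not assert that this error is near-optimal.
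\end{remark}

\section{Conclusions}\label{sec:conclusion}
Duality transfers the global convergence of GD from LQR to the Kalman gain, but not its polynomial complexity. Descent on the prediction error can take exponential time and can make the state estimate exponentially worse, while continuation avoids both effects. The lower bound concerns inverse-polynomial accuracy, and its exponent $c$ is large and not optimized. It does not cover fixed-batch SGD, or methods such as natural gradient whose preconditioners may be exponentially ill-conditioned. Whether a similar bound holds when $Y_{(L^*)}$ is well conditioned remains open.

\appendix

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Write $1+L^\sharp=F_1/\Pi$, where $\Pi(z)=\prod_{l=\pm1}(1-(1-\gamma)\bar z_lz)$ and $\deg F_1\le p+3$. On the circle,
\[
|1+L^\sharp|\le2+4\nu f/\gamma<f^{-4}.
\]
The Fej\'er--Riesz theorem gives a real polynomial $F_2$ of degree at most $p+3$ with $|F_2|^2=f^{-8}|\Pi|^2-|F_1|^2$ there. Put $\varphi=zF_2/\Pi$. By partial fractions, $\varphi$ has the form \eqref{eq:state}, and its only nonzero coordinates are $b_1$ and the $u_i$ with $i\le2$. These are at most $Pf^{-4}$, since $|F_2|\le4f^{-4}$ on the circle and the two roots of $\Pi$ are at least $1/P$ apart. Hence $\|\varphi\|\le Pf^{-4}\Lambda^3\le\Lambda^4$.

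The map $A_\circ$ shifts Taylor coefficients, so $zH(I-zA_\circ)^{-1}x=x(z)$. Thus $(A_\circ,H)$ is observable, and so is $(A,H)$. The eigenvalues of $A_\circ$ are $0$ and the $(1-\gamma)\bar z_l$. Since $A_L=A_\circ-(L^\sharp+L)H$, the rank-one update formulas give
\begin{align*}
\det(I-zA_L)&=\det(I-zA_\circ)\,G(z),\\
zH(I-zA_L)^{-1}x&=x(z)/G(z).
\end{align*}
The first identity proves the stability criterion. By the second, the transfer function from $\omega$ to $e$ is $1-L/G=(1+L^\sharp)/G$, and the one from process noise along $x$ is $x/G$. Therefore $J=\int\Phi|G|^{-2}$ with
\[
\Phi=1+f^8\textstyle\sum_{i=1}^n|\mathsf e_i(z)|^2,
\]
where the $\mathsf e_i$ are the orthonormal coordinate vectors. Finally, $|\mathsf e_i(z)|\le P/(\gamma\Lambda)$ on the circle.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:modal}}
\begin{proof}
First let $u_i$ and $\beta_{\pm l}$ be independent complex variables with $|u_i|\le2f$ and $|\beta_{\pm l}|\le2f^{3/2}$. By Cauchy's estimate, a holomorphic function bounded by $P\epsilon$ on this polydisc is $O_*(\epsilon)$ on $\cB$.

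The discs $\Omega_l=\{|z_l/z-1|\le p^{-11}\}$ are at least $1/P$ from each other and from the circle $|z|=1+1/p$. On and inside this circle, away from the discs, $G=1+O(Pf)$ has no zero.

On $\Omega_l$, use the variable $s=z_l/z$ and write
\[
G=g_l(s)+\frac{\beta_l}{s-1+\gamma}.
\]
Here $g_l=1+u(z)+O(Pf^{3/2})$ and $g_l'=O(Pf)$. Thus $s\mapsto1-\gamma-\beta_l/g_l(s)$ is a contraction of the disc $|s-1|\le p^{-11}$. Its fixed point is
\[
s_l=1-\gamma-\beta_lh_l,\qquad h_l:=1/g_l(s_l).
\]
It is holomorphic in the parameters and satisfies $|s_l-1|\le Pf^{3/2}$, which gives the expansion of $h_l$. If $\beta_l\ne0$, it is the only zero of $G$ in $\Omega_l$. If $\beta_l=0$, there is no zero and $|s_l|<1$. The stability criterion now follows from Lemma~\ref{lem:cost}.

The residue of $1/G$ at $s_l$ is $-\beta_lw_l$, where
\[
w_l=\frac{h_l}{g_l(s_l)-\beta_lh_lg_l'(s_l)}=1+O_*(f).
\]
Consequently,
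\begin{equation}\label{eq:partial}
\frac1{G(z)}=1+r_0(z)-\sum_{1\le|l|\le p}\frac{\beta_lw_l}{z_l/z-s_l},
\end{equation}
with $r_0$ analytic on $|z|\le1+1/p$ and $r_0(0)=0$. On the bounding circle, $r_0=-u+O_*(f^{3/2})$. The maximum principle extends this to the interior. In particular, $\int|r_0|^2=|u|^2+O_*(f^{5/2})$.

Now take a real stabilizing gain. In $L^2$ of the unit circle, the function $1/(z_l/z-s_l)$ has squared norm $1/q_{|l|}$. Its inner product with the function of index $l'\ne l$ is
\[
1/(z_l\bar z_{l'}-s_l\bar s_{l'})=O_*(1).
\]
The inner product of $r_0$ with it is $r_0(z_l\bar s_l)/\bar s_l=O_*(f)$. Expanding the squared norm of \eqref{eq:partial} gives
\[
\textstyle\int|G|^{-2}=1+|u|^2+\sum_{l=1}^pW_l+O_*(f^{5/2}).
\]

Under either hypothesis of the lemma, $\sum_lW_l\le2$, because $\Phi\ge1$. If $|\beta_l|\le\gamma/4$, then $q_l\ge\gamma$. Otherwise $|\beta_l|/q_l\le W_l/|\beta_l|\le8/\gamma$. Since $1-|s_l|\ge q_l/2$, \eqref{eq:partial} yields $|1/G|\le P/\gamma$. Also $|\delta G|\le P/\gamma$ on the unit circle. Hence
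\[
\textstyle\int(\Phi-1)|G|^{-2}=O_*(f^{20}\gamma^{-2})=O_*(f^6),
\]
which proves \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wall}}
\begin{proof}
By definition,
\begin{equation}\label{eq:q}
q_l=\gamma(2-\gamma)+2(1-\gamma)\re(\beta_lh_l)-|\beta_lh_l|^2 .
\end{equation}
Substitute $\beta_l=\nu(\ii-c_l)u_l+b_l$. Let $\gamma_l$ collect $\gamma(2-\gamma)$ and all terms containing $b_l$. The claims on $\gamma_l$ follow from $|b_l|\le f^{10}$. The remaining terms equal $2\nu u_ld_l$, where
\begin{align*}
d_l&=(1-\gamma)\re[(\ii-c_l)h_l]-\tfrac12\nu u_l|(\ii-c_l)h_l|^2\\
&=\im u(z_l)-c_l+O_*(f^{3/2}).
\end{align*}
Finally,
\[
|\im u(z_l)-\langle a,u\rangle|\le2p^{-8}\textstyle\sum_i|u_i|=O(fp^{-8}),
\]
and the same estimate holds for $\delta u$.
\end{proof}

We record two consequences for the ratio $\varrho_l=|\beta_l|/q_l$, under the hypotheses of this lemma. Since $|\beta_l|\le2\nu|u_l|+\Lambda^{-1/2}$,
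\begin{align}
u_l\ge0,\ d_l>0&\implies q_l>0,\ \varrho_l\le1+1/d_l,\label{eq:slack}\\
|u_l|\le\Lambda^{-1/2}&\implies q_l>0,\ \varrho_l\le1.\label{eq:dormant}
\end{align}

\subsection{Proof of Proposition~\ref{prop:init}}
\begin{proof}
Every coordinate of $L_0$ is at most $1/\Lambda$. So the total gain lies in $\cB$, and Lemma~\ref{lem:wall} applies for every $l$. By \eqref{eq:target}, $u_1\ge fp^{-4}$ and $d_1\ge fp^{-6}/2$. Apply \eqref{eq:slack} for $l=1$ and \eqref{eq:dormant} for $l>1$. It follows that $L_0$ is stabilizing and $W_l\le3|\beta_l|\varrho_l\le P\nu$. Then \eqref{eq:energy} gives
\[
V\le|v^1|^2+Pf^{5/2}\le\alpha_1 .
\]
Thus $L_0$ is $1$-trapped. The case $L_0=0$ shows that $A$ is stable.

In the unweighted coordinates $(u,b)$, the entries of $A_\circ$ and of $(I-zA_\circ)^{-1}$, for $|z|\le1$, are at most $P/\gamma$. For $j\ge1$, the subspace where $u_i=0$ and $b_l=0$ for all $i,l>j$ is $A_\circ$-invariant. Its coordinates have weights at most $\Lambda^{j+2}$. Both operators therefore send a coordinate vector only to coordinates whose weights are at most $\Lambda^2$ times its own. Their weighted operator norms are thus at most $P\Lambda^2/\gamma$.

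Moreover, $\|H\|\le1$, $\|L^\sharp\|\le\Lambda$ and $|1/G|\le P/\gamma$. The Sherman--Morrison formula now bounds $(I-zA_{L_0})^{-1}$ by $\Lambda^{O(1)}$ on $|z|\le1$. By \eqref{eq:instance} and Lemma~\ref{lem:cost}, such a bound also holds for $A$, $Q^{\pm1}$ and $R^{\pm1}$. It holds for $X_{(L_0)}$ because
\begin{equation}\label{eq:Xint}
X_{(L)}=\textstyle\int(I-zA_L)^{-1}(Q+LRL^\intercal)(I-zA_L)^{-*}.
\end{equation}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trap}}
\begin{proof}
By \eqref{eq:energy},
\begin{equation}\label{eq:ubound}
|u|^2+\textstyle\sum_lW_l\le(1+2p^{-5})f^2/\sigma_j\le4f^2/p.
\end{equation}
Since $q_l\le2\gamma+3|\beta_l|$, the value $|\beta_l|=f^{3/2}$ would give $W_l\ge f^{3/2}/5$. This contradicts \eqref{eq:ubound}, so the total gain is interior to $\cB$.

Stability and Lemma~\ref{lem:wall} give $d_j>-3\gamma/(2\nu u_j)\ge-f^2$. We have $c_j\ge f(1+p^{-7})$, and the $u_i$ with $i>j+1$ are at most $f^{10}$. Therefore
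\begin{equation}\label{eq:halfspace}
\textstyle\sum_{i\le j+1}a_iu_i\ge f .
\end{equation}
It follows that $|u|^2\ge f^2/(2p)$, and so $V\ge f^2/(3p)$.

By \eqref{eq:sines}, $\sigma_{j+1}-a_j^2\le\sigma_j(1-p^{-3}/6)$. Apply Cauchy--Schwarz to the terms $i\ne j$ of \eqref{eq:halfspace} and use \eqref{eq:ubound}:
\[
a_ju_j\ge f-f\sqrt{(1+2p^{-5})(1-p^{-3}/6)}\ge\frac f{13p^3}.
\]
As $0<a_j\le1$, this gives $u_j\ge2fp^{-4}$.

If $V\le\alpha_{j+1}$, then \eqref{eq:ubound} holds with $\sigma_{j+1}$ in place of $\sigma_j$. Also $\sigma_{j+1}-a_{j+1}^2\le\sigma_{j+1}(1-p^{-3}/6)$. The same calculation then bounds $a_{j+1}u_{j+1}$ from below.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:progress}}
\begin{proof}
Define a direction by
\begin{align*}
\delta u_i&=v_i^{j+1}-u_i &&(i\le j+1),\\
\delta\beta_l&=-2\beta_l+|\beta_l|/5 &&(1\le l<j),
\end{align*}
with $\delta u_i=0$ for $i>j+1$ and $\delta b_l=0$ for $l\ge j$. It lies in $3\cB$ and has $|\delta u|\le4f/\sqrt p$. It changes only coordinates of weight at most $\Lambda^{j+1}$, so its norm is at most $\Lambda^{j+1}$. We claim that
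\begin{equation}\label{eq:claim}
W_l+\delta W_l\le P\nu\qquad\text{for every }l.
\end{equation}
Write $W_l=N_l/q_l$, with $N_l=2|\beta_lw_l|^2$.

\emph{Modes $l<j$.} Here $\delta|\beta_l|^2\le-3.6|\beta_l|^2$, so $\delta N_l\le-3N_l$. By \eqref{eq:q},
\begin{align*}
q_l&=\gamma(2-\gamma)+2\re\beta_l+O(Pf|\beta_l|),\\
\delta q_l&=-4\re\beta_l+\tfrac25|\beta_l|+O(Pf|\beta_l|).
\end{align*}
Hence $\delta q_l\ge-2q_l$, and $\delta W_l\le-3W_l+2W_l=-W_l$.

\emph{Modes $l\ge j$.} Here $|\beta_l|,|\delta\beta_l|\le3\nu f$, so
\[
W_l+\delta W_l\le P\nu f\varrho_l-2|w_l|^2\varrho_l^2\,\delta q_l .
\]
By Lemma~\ref{lem:wall},
\[
\delta q_l=2\nu(d_l\,\delta u_l+u_l\,\delta d_l)+O(Pf^{10}),
\]
and in particular $|\delta q_l|\le P\nu f^2$. Thus \eqref{eq:claim} holds under either of the conditions
\[
\text{(A)}\ \ \varrho_l\le P/f,\qquad\quad\text{(B)}\ \ \delta q_l\ge\nu f^2/P.
\]
Under (A) this is immediate. Under (B) it follows by maximizing the quadratic in $\varrho_l$. One of the two always holds:
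\begin{itemize}
\item If $l>j+1$, then \eqref{eq:dormant} gives (A).
\item If $l=j$ and $d_j\ge fp^{-12}$, then \eqref{eq:slack} gives (A).
\item If $l=j$ and $d_j<fp^{-12}$, then $|d_j|\le fp^{-12}$ by Proposition~\ref{prop:trap}. By \eqref{eq:target},
\[
\delta d_j=\langle a,v^{j+1}\rangle-c_j-d_j+O(fp^{-8})\ge fp^{-6}/2 .
\]
So $u_j\delta d_j\ge f^2p^{-10}/2$, while $|d_j\delta u_j|\le f^2p^{-12}$. This gives (B).
\item If $l=j+1$, then
\[
d_l=d_j+fp^{-7}+O(fp^{-8})\ge fp^{-7}/2 .
\]
When $u_l\ge0$, \eqref{eq:slack} gives (A). When $u_l<0$, the condition $q_l>0$ forces $|u_l|\le Pf^3$, and \eqref{eq:target} gives $\delta u_l\ge f/(4p^2)$. So $d_l\delta u_l\ge f^2p^{-9}/8$, while $|u_l\delta d_l|\le Pf^4$. This gives (B).
\end{itemize}
This proves \eqref{eq:claim}. We also have
\[
2\langle u,\delta u\rangle\le|v^{j+1}|^2-|u|^2+P/\Lambda .
\]
Adding \eqref{eq:energy} to its derivative yields
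\[
V+\delta V\le|v^{j+1}|^2+Pf^{5/2}.
\]
The result follows from $|\delta V|\le\Lambda^{j+1}\|\nabla J(L)\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $\kappa=n^r$. Choose $C_0$ large enough that, in addition, $\kappa^{3/2}f\le1/2$ and $\Lambda\ge n^2$. Part 1 follows from Proposition~\ref{prop:init}.

Interpolate the iterates linearly to a path with $L(t_k)=L_k$. Let $g(t)=\|\nabla J(L_k)\|$ on $[t_k,t_{k+1})$. By Definition~\ref{def:adm}, the path is stabilizing and $V(L(t))\le V(L_k)$ for $t\ge t_k$. Since $V\ge0$ and $V(L_0)\le f^2$,
\begin{equation}\label{eq:dissipation}
\int_0^tg^2\le\kappa f^2,\qquad \|L(t)-L_0\|\le\kappa\int_0^tg\le\frac{\sqrt t}2 .
\end{equation}

Set $T_j=\Lambda^{2j+3}$. For $j\ge1$, the coordinates of weight at least $\Lambda^{j+2}$ vanish at $L^\sharp$. For $t\le T_j$ they are therefore at most
\begin{equation}\label{eq:frozen}
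(1+\sqrt{T_j}/2)\,\Lambda^{-j-2}\le\Lambda^{-1/2}.
\end{equation}

Suppose that an iterate with elapsed time $\tau_j\le T_{j-1}$ is $j$-trapped. Proposition~\ref{prop:init} gives this for $j=1$, with $\tau_1=0$. On $[\tau_j,T_j]$, the bounds $V\le\alpha_j$ and \eqref{eq:frozen} hold. The path could thus cease to be $j$-trapped only by reaching $\partial\cB$ or $u_j=fp^{-4}$. Proposition~\ref{prop:trap} excludes both. So the path is $j$-trapped throughout this interval, as far as it is defined.

Suppose also that $j+1<p$ and that the path extends to $T_j$. By \eqref{eq:dissipation}, some iterate with elapsed time in $[\tau_j,T_j)$ has
\[
\|\nabla J\|^2\le2\kappa f^2/T_j\le1/T_j .
\]
At this iterate, Proposition~\ref{prop:progress} and \eqref{eq:target} give
\[
V\le|v^{j+1}|^2+Pf^{5/2}+\Lambda^{-1/2}\le\alpha_{j+1}.
\]
By Proposition~\ref{prop:trap}, it is $(j+1)$-trapped, which continues the induction.

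Hence $L(t)$ is $1$-trapped for $t\le T_1$, and $j$-trapped for $T_{j-1}<t\le T_j$ when $2\le j<p$. This covers all times up to $T_{p-1}=\Lambda^{2p+1}\ge n^n$. At these times,
\[
J(L(t))\ge1+\frac{f^2}{3p}\ge\Big(1+\frac{f^2}{4p}\Big)J(L^*).
\]

For $j\ge2$, the coordinate $u_j$ of $L^\sharp$ is zero. So, for $T_{j-1}<t\le T_j$,
\[
\|L(t)\|^2\ge\Lambda^{2j}f^2p^{-8}\ge t/\Lambda^4 .
\]
Since $T_1=\Lambda^5$ and $X_{(L)}\succcurlyeq Q+LRL^\intercal$, at all covered times
\[
\tr X_{(L(t))}\ge f^8(1+\|L(t)\|^2)\ge f^8\Lambda^{-5}t .
\]
Both $1/f$ and $\Lambda$ are fixed powers of $p$, which proves part 2.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Here $C$ denotes a fixed power of $\chi$ that may change between occurrences. The function $J_s$ is the prediction error when $(\xi,\omega)$ has covariance
\[
s\begin{bmatrix}Q&0\\0&R\end{bmatrix}+(1-s)\begin{bmatrix}L_0\\I\end{bmatrix}\begin{bmatrix}L_0\\I\end{bmatrix}^\intercal .
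\]
For $s>0$ this matrix is positive definite, and $(A,H)$ is detectable. Riccati theory \cite{anderson} therefore gives a stabilizing gain $L^s$, with error covariance $X^s$ and innovation covariance $S=HX^sH^\intercal+sR+(1-s)I$. The error covariance of any stabilizing $L=L^s+\Delta$ is
\begin{equation}\label{eq:squares}
X^s+\textstyle\sum_{t\ge0}A_L^t\Delta S\Delta^\intercal(A_L^\intercal)^t .
\end{equation}

Comparison with $L_0$ gives $X^s\preccurlyeq sX_{(L_0)}\preccurlyeq s\chi I$. Also
\[
X^s\succcurlyeq A_{L^s}X^sA_{L^s}^\intercal+sQ+sL^sR(L^s)^\intercal .
\]
It follows that
\begin{equation}\label{eq:uniform}
\|A_{L^s}^t\|\le\chi(1-\chi^{-2})^{t/2},\qquad\|L^s\|\le\chi,
\end{equation}
and $I/\chi\preccurlyeq S\preccurlyeq CI$. These statements also hold for $s=0$, with $X^0=0$ and $S=I$. In that case \eqref{eq:uniform} follows from the Lyapunov equation for $X_{(L_0)}$.

Put $U(z)=zH(I-zA_{L^s})^{-1}\Delta$, $G=I+U$ and $Z=I-G^{-1}$. As in Lemma~\ref{lem:cost}, $L$ is stabilizing exactly when $G$ is invertible on $|z|\le1$, and then $Z=zH(I-zA_L)^{-1}\Delta$. By \eqref{eq:squares},
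\[
J_s(L)=\textstyle\int\tr[G^{-1}SG^{-*}],\qquad\epsilon_s(L)=\int\tr[ZSZ^*].
\]
The derivative of $Z$ in the direction $\Delta$ is $ZG^{-1}$. Hence
\begin{equation}\label{eq:radial}
\langle\nabla J_s(L),\Delta\rangle=\textstyle\int\tr[Z(G^{-1}S+SG^{-*})Z^*].
\end{equation}

Let $\hat U=S^{-1/2}US^{1/2}$, and define $\hat Z$ likewise. By \eqref{eq:uniform}, $\hat U$ is within $1/100$ of a matrix polynomial of degree $d\le C\log B$ on the circle. By Bernstein's inequality, the norm of this polynomial is at least half its maximum on an arc of length $1/d$.

Since $\int\|\hat Z\|_F^2\le\chi\epsilon_s(L)$, the set where $\|\hat Z\|>1/20$ has normalized measure at most $400\chi\epsilon_s(L)$. With the constant in the hypothesis chosen large enough, this is less than $1/(2\pi d)$. So $\|\hat U\|\le1/19$ at some point of the arc. Therefore $\|\hat U\|\le1/6$ and $\|\hat Z\|\le1/5$ on the whole closed disc.

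Consequently $G^{-1}S+SG^{-*}\succcurlyeq S$, and \eqref{eq:radial} proves claim 1. We also obtain $\|G^{-1}\|\le C$. Claim 2 follows, because $G$ is affine and $C$-Lipschitz in $L$.

For claim 3, the Woodbury formula gives the resolvent bound. For any $s'\in[0,1]$, the function $G^{-1}$ associated with $s'$ equals
\[
G^{-1}\big[I+zH(I-zA_{L^s})^{-1}(L^{s'}-L^s)\big].
\]
This is bounded by $C$, so $J_{s'}(L)\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix $C\ge2$ as in Lemma~\ref{lem:local}. Put $B=2\chi^2N+2$ and $\epsilon_\circ=1/(C\log B)$. Choose $N=\chi^{O(1)}$ such that $2C/N\le\epsilon_\circ/2$. This is possible because $\epsilon_\circ$ depends only logarithmically on $N$. Set
\begin{gather*}
\bar\epsilon=\min\{\epsilon,\epsilon_\circ/2\},\qquad\eta=1/(2C^2),\\
K=\Big\lceil\frac{11B^2}{\eta\bar\epsilon^2}\Big\rceil,\qquad\zeta=\min\Big\{\frac{\bar\epsilon}{4B},\frac1{NK}\Big\}.
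\end{gather*}
Assume first that every gradient error has Frobenius norm at most $\zeta$. We show by induction that Lemma~\ref{lem:local} applies at every step, and that each stage ends with $\epsilon_s\le\bar\epsilon$. At $s=0$ we have $L=L^0$.

\emph{Within a stage.} Claim 2 shows that an exact step lowers the cost by at least $\eta\|\nabla J_s\|_F^2/2$. Hence $\eta\|\nabla J_s\|_F^2\le2\epsilon_s$. With claim 1, this shows that an exact step does not increase $\|L-L^s\|_F$. The actual step thus increases it by at most $\eta\zeta$.

Claim 1 also gives $\|\nabla J_s\|_F\ge\epsilon_s/B$. By smoothness, the next iterate $L^+$ satisfies
\[
\epsilon_s(L^+)\le\epsilon_s(L)-\frac\eta2\Big(\frac{\epsilon_s(L)^2}{B^2}-\zeta^2\Big).
\]
If $\epsilon_s\ge\bar\epsilon/2$, the excess falls by at least $\eta\bar\epsilon^2/(11B^2)$. Otherwise its next value is at most $\bar\epsilon$. A stage that starts with $\epsilon_s\le\epsilon_\circ$ therefore keeps this bound and ends with $\epsilon_s\le\bar\epsilon$.

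\emph{Between stages.} The cost $J_s$ is affine in $s$. Applying claim 3 to the gains $L^s$ shows that $s\mapsto J_s(L^s)$ is $C$-Lipschitz. Applying it also to the current iterate gives
\[
\epsilon_{s+1/N}(L)\le\bar\epsilon+2C/N\le\epsilon_\circ .
\]
By \eqref{eq:uniform}, changing $s$ increases $\|L-L^s\|_F$ by at most $2\chi^2$. This distance never exceeds $2\chi^2N+NK\eta\zeta\le B$, which completes the induction. The last stage gives $J(L)-J(L^*)\le\epsilon$. Claim 3 and \eqref{eq:Xint} give $\|X_{(L)}\|\le\chi^{O(1)}$.

\emph{Sampling.} Consider an iterate at which the lemma applies. A Neumann series extends its resolvent bound to a disc of radius $1+\chi^{-O(1)}$. Cauchy's estimate then gives $\|A_L^t\|\le C'e^{-t/C'}$, where $C'$ denotes a fixed power of $\chi$. Differentiating the filter yields
\[
\nabla_L\|e(T)\|^2=-2\textstyle\sum_{t<T}(A_L^\intercal)^{T-1-t}H^\intercal e(T)e(t)^\intercal .
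\]
Each $e(t)$ is a centered Gaussian vector in $\mathbb R^m$ with covariance bounded by $C'$. So this matrix has second moment at most $C'$ in Frobenius norm. For $t<T$,
\[
\mathbb E[e(T)e(t)^\intercal]=HA_L^{T-1-t}(A_LX_tH^\intercal-LR),
\]
where $X_t=X_{(L)}+A_L^t(P_0-X_{(L)})(A_L^\intercal)^t$. Comparison with \eqref{eq:grad} bounds the bias by $C'e^{-T/C'}$.

Take $T\ge C'\log(2C'/\zeta)$ and $M\ge4C'NK/(\delta\zeta^2)$. By Chebyshev's inequality, given that all earlier errors were at most $\zeta$, the next one exceeds $\zeta$ with probability at most $\delta/(NK)$. A union bound over the $NK$ steps finishes the proof.
\end{proof}

\end{document}
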